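# Switching Quantum Consensus: When Symmetrization Is as Fast as Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the convergence rate of the swapping master equation on $n$ qubits when the nonnegative edge weights of a connected graph switch periodically, with sum at most $W_0$. For constant weights, Aldous' spectral gap identity says that the network state symmetrizes exactly as fast as the single-qubit states synchronize. For $n\ge5$, we prove that this identity survives all periodic switching if and only if the graph is a path. If $n\geq17$ and some vertex has degree at least three, the rates in the standard and non-hook symmetry sectors can approximate any prescribed ratios. On the complete graph, the closure of the set of these rate vectors is an explicit box. Nevertheless, the identity returns after optimization. If the graph contains a triangle, or is sufficiently large and has a vertex of degree at least three, then the two rates have the same supremum. This supremum is $2W_0/(n-1)$ for non-bipartite graphs and is given by a quadratic program for bipartite graphs.

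## 1 Introduction

Averaging by local interactions is a basic tool of networked control, and its speed is determined by the Laplacians of the interaction graphs. Mazzarella, Sarlette and Ticozzi [1] introduced a quantum counterpart, in which random swaps drive a network to a permutation-invariant state. Shi, Dong, Petersen and Johansson [2] formulated it as a Lindblad equation. They showed that this equation splits into classical consensus processes, one on each component of an induced graph with $4^n$ nodes. They characterized the switching signals under which all these processes converge. Separately, they posed the problem of distributing a budget of constant weights so as to converge fastest.

For constant weights the rate is well understood. By Aldous' identity, proved by Caputo, Liggett and Richthammer [3], all components with more than one node converge at the rate of classical consensus on the original graph. Jafarizadeh [4] used this to reduce the optimization problem of [2] to a classical one. Further inequalities between symmetry sectors [5], and recent extensions of the identity such as [6], also concern time-independent generators.

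Much less is known under switching. The closest result we know is that of Shi, Li, Johansson and Johansson [7]. They showed that discrete gossip can synchronize the single-qubit states in finite time when $n$ is a power of two, but cannot symmetrize more than two qubits in finite time. Angel and Holroyd [8] studied exact shuffling by swaps with arbitrary probabilities, whereas the master equation only produces swaps of probability below $1/2$. Optimal switching of classical consensus protocols was studied in [9] through the maximum principle.

We ask whether the parallel processes of [2] still share one rate when the graph switches and, if they do not, whether symmetrization costs more than synchronization. Our contributions are the following.

- For connected graphs with $n\ge5$, the two rates agree for all periodic signals exactly on paths. On every other graph their ratio is unbounded.
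- For $n\ge17$, one vertex of degree at least three suffices to make the rates of the standard and non-hook sectors independently adjustable. On the complete graph we find the closure of the set of all possible rate vectors.
- We solve the switching version of the optimization problem of [2] for all connected graphs with a triangle, and for all sufficiently large connected graphs other than paths and cycles. On these graphs the optimal rates of symmetrization and synchronization coincide. The gain over constant weights can be of order $n^2$.

The proofs use Marin's description of the Lie algebra generated by transpositions [10]. Our treatment of flags adapts the theory of invariant control sets of San Martin and Tonelli [11]. Combining long factors with bounded ones to prescribe eigenvalues is in the spirit of Benoist [12]. The main new steps are an induction on Young diagrams, which shows which flags can be steered on a sparse graph, and a spectral estimate that is uniform over the sectors.

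Section 2 collects preliminaries and Section 3 defines the problem. Section 4 studies the possible rates, and Section 5 the optimal rate. Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Representations of the Symmetric Group

We refer to [15] for the following facts. For a partition $\lambda$ of $n$, let $V_\lambda$ be the corresponding real irreducible representation of $\mathfrak S_n$, with an invariant inner product. Let $\lambda'$ be the transposed partition. The partition $\mathrm{st}=(n-1,1)$ gives the *standard* representation, on the zero-sum vectors of $\mathbb R^n$. The *hook* $(n-b,1^b)$ gives $\bigwedge^bV_{\rm st}$.

Restricted to $\mathfrak S_{n-1}$, the space $V_\lambda$ is the direct sum of the $V_\mu$ with $\mu$ obtained by removing one box from $\lambda$. We call these $\mu$ the *constituents* of $\lambda$. The permutation representation on words with letter multiplicities $\kappa$ contains $V_\lambda$ if and only if $\lambda$ dominates $\kappa$.

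For $U\subseteq\{1,\dots,n\}$, let $P_U\in\mathbb R\mathfrak S_n$ be the average of all permutations of $U$. Write $P_m=P_{\{1,\dots,m\}}$ and $V_\lambda^{(m)}=P_mV_\lambda$. Then $V_\lambda^{(m)}\ne0$ if and only if $m\le\lambda_1$.

### 2.2 Transpositions

For $e=\{j,k\}$ put $q_e=1-(j\,k)$. For weights $\alpha_e\ge0$ put $L(\alpha)=\sum_e\alpha_eq_e$. On $\mathbb R^n$ this is the weighted graph Laplacian.

**Lemma 1** (Aldous' identity [3]). *The smallest eigenvalue of $L(\alpha)$ over all $V_\lambda$ with $\lambda\ne(n)$ is attained on $V_{\rm st}$.*

**Lemma 2** (Marin [10, Théorème A]). *For $n\ge3$, the derived algebra of the Lie algebra generated by the transpositions in $\mathbb R\mathfrak S_n$ is*
$$\mathfrak{sl}(V_{\rm st})\times\prod_{\{\lambda,\lambda'\},\ \lambda\ne\lambda'}\mathfrak{sl}(V_\lambda)\times\prod_{\lambda=\lambda'}\mathfrak{osp}(V_\lambda),$$
*where the products run over non-hooks and $\mathfrak{osp}$ denotes an orthogonal or symplectic algebra. It acts on a non-hook representation through the corresponding factor, and on hooks through the first factor.*

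We say that $\lambda$ has *linear type* if it is $\mathrm{st}$ or a non-hook with $\lambda\ne\lambda'$. A set $\Lambda$ of partitions is *independent* if each member is $\mathrm{st}$ or a non-hook whose transpose is not in $\Lambda$.

### 2.3 Flags

Let $\mathrm{Gr}_k(V)$ be the manifold of $k$-dimensional subspaces, or $k$-planes, of $V$. Let $\mathrm{Fl}(V)$ be the manifold of full flags $F=(F_1\subset F_2\subset\cdots)$. A *$k$-circle* is the set of all flags that agree with a given flag except in dimension $k$. Any two flags that agree in all dimensions $\ge r$ are joined by finitely many moves along $k$-circles with $k<r$.

## 3 The Switching Master Equation

### 3.1 Dynamics

Let $\mathsf G=(\mathsf V,\mathsf E)$ be a connected graph on $\mathsf V=\{1,\dots,n\}$, with $n\geq 3$. We call $\mathsf G$ *branching* if it has a vertex of degree at least three, that is, if it is neither a path nor a cycle. A *signal* is a piecewise constant family of weights $\alpha_e(t)\ge0$, $e\in\mathsf E$, with $\sum_e\alpha_e(t)\le W_0$. The state of the $n$ qubits obeys
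$$\frac{d\rho}{dt}=\sum_{\{j,k\}\in\mathsf E}\alpha_{jk}(t)\big(U_{jk}\rho U_{jk}^\dagger-\rho\big),\tag{1}$$
where $U_{jk}$ swaps qubits $j$ and $k$.

Let permutations act on operators by conjugation. Then $\rho(t)=\Phi(t)\rho(0)$, where the *propagator* $\Phi(t)\in\mathbb R\mathfrak S_n$ solves $\dot\Phi=-L(\alpha(t))\Phi$ with $\Phi(0)=1$. It is a contraction in every orthogonal representation. The consensus state is $P_n\rho(0)$.

### 3.2 Objectives

For a signal of period $T$, define the rate of the *sector* $\lambda$ by
$$\gamma_\lambda=-\frac1T\log\big(\text{spectral radius of }\Phi(T)\text{ on }V_\lambda\big).$$
The nodes of the induced graph of [2] are the words of length $n$ in the four letters $|0\rangle\langle0|$, $|0\rangle\langle1|$, $|1\rangle\langle0|$, $|1\rangle\langle1|$. A component consists of the words with given letter multiplicities $\kappa$. Its rate is therefore the least $\gamma_\lambda$ over the $\lambda\ne(n)$ dominating $\kappa$. The single-qubit reduced states satisfy $\dot\rho^k=\sum_j\alpha_{jk}(\rho^j-\rho^k)$. This leads to the following definition.

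**Definition 1.** The synchronization and consensus rates of a periodic signal are
$$\gamma_{\rm sync}=\gamma_{\rm st},\qquad \gamma_{\rm cons}=\min\{\gamma_\lambda:\ \lambda\ne(n)\text{ has at most four rows}\}.$$
Their suprema over periodic signals are $\gamma^*_{\rm sync}(\mathsf G)$ and $\gamma^*_{\rm cons}(\mathsf G)$.

Clearly $\gamma_{\rm cons}\le\gamma_{\rm sync}$, with equality for constant signals by Lemma 1.

Since $q_e$ has rank one on $V_{\rm st}$, it acts on $\bigwedge^bV_{\rm st}$ as the induced derivation. Thus $\Phi$ acts there as the $b$-th exterior power of its action on $V_{\rm st}$, and no nontrivial hook is slower than $\mathrm{st}$.

Call $\lambda$ *admissible* if it is $\mathrm{st}$, or a non-hook with at most four rows and $\lambda_1\ge5$. The set $\Lambda_n$ of admissible partitions is independent, and
$$\gamma_{\rm cons}=\min_{\lambda\in\Lambda_n}\gamma_\lambda\qquad(n\ge17).\tag{2}$$

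**Remark 1.** By the Lie product formula, the rates of any periodic signal are limits of rates of signals that activate at most one edge at a time, with weight $W_0$. Our results on rates thus also apply to the model of [2], with all weights equal to $W_0$ and at most one active edge.

By rescaling time, we take $W_0=1$ in all lemmas and proofs.

## 4 The Rates of the Sectors

In this section, we first develop a method for assigning rates to sectors. We then use it to determine when Aldous' identity fails.

### 4.1 The Semigroup of Propagators

Let $\mathcal S_T$ be the set of propagators of duration at most $T$. Let $\mathcal S=\bigcup_T\mathcal S_T$, and let $\overline{\mathcal S}$ be its closure in $\mathbb R\mathfrak S_n$. The semigroup $\mathcal S$ is path connected. Holding constant weights for a long time shows that $P_U\in\overline{\mathcal S}$ whenever $U$ induces a connected subgraph.

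Let $\Gamma$ be the connected Lie group whose Lie algebra is generated by the $q_e$, $e\in\mathsf E$. Since $[q_{ij},[q_{ij},q_{jk}]]=2q_{jk}-2q_{ik}$, this algebra contains every $q_{jk}$, and hence the algebra of Lemma 2. So for each $\mu$ of linear type, $\Gamma$ has a connected subgroup $\Gamma_\mu$ that acts on $V_\mu$ as $\mathrm{SL}(V_\mu)$. It acts trivially on $V_\kappa$ unless $\kappa\in\{\mu,\mu'\}$ or both partitions are hooks.

By Krener's accessibility theorem [16], $\mathcal S_T$ has nonempty interior in $\Gamma$ for every $T>0$. Let $\mathcal S^\circ$ be the union of these interiors. It is stable under multiplication by $\mathcal S$ on either side, and it is dense in $\overline{\mathcal S}$. It is also stable under the transpose $s\mapsto s^{\mathsf T}$, which reverses the signal.

The following identity is the source of all our constructions.

**Lemma 3.** *Let $U$ induce a connected subgraph on $m$ vertices that is not a path, and let $v$ be a non-cut vertex of this subgraph. Then there are two other non-cut vertices $b,c$, and*
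$$P_{U\setminus v}P_{U\setminus c}P_{U\setminus b}P_{U\setminus v}=P_U-\frac{P_{U\setminus v}-P_U}{(m-1)^3}\ \in\ \overline{\mathcal S}.\tag{3}$$

*Proof.* The subgraph is a cycle or has a spanning tree with at least three leaves, so $b$ and $c$ exist. Both sides of (3) equal $1$ on the trivial representation of the permutations of $U$. They vanish on all other irreducible representations except the standard one. There $P_U=0$, and $P_{U\setminus j}$ projects onto a unit vector $u_j$, with $\langle u_i,u_j\rangle=-1/(m-1)$ for $i\ne j$. Multiplying the projections gives (3). $\square$

By an *invariant set* we always mean a nonempty compact set $K$ with $\mathcal SK\subseteq K$. If $\Gamma$ is transitive on the ambient manifold, then $K$ contains the open set $\mathcal S^\circ K$.

**Definition 2.** For $1\le k<\dim V_\lambda$, the pair $(\lambda,k)$ is *free* on $\mathsf G$ if no invariant set in $\mathrm{Gr}_k(V_\lambda)$ consists of planes with a common complement.

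The next three lemmas are proved in Appendices A, B and C.

**Lemma 4.** *Let $\mu$ have linear type and let $(\mu,k)$ be free. Let $Z$ be a product of Grassmannians or flag manifolds of representations on which $\Gamma_\mu$ acts trivially. Then every invariant set in $\mathrm{Fl}(V_\mu)\times Z$ contains the product of a $k$-circle and a point.*

**Lemma 5.** *If $\mathsf G$ is not a path, then $(\mathrm{st},1)$ is free. If $\mathsf G$ is branching, then $(\lambda,k)$ is free in each of the following cases:*

1. *$\lambda$ is admissible and $1\le k\le\dim V_\lambda^{(3)}$, which for $\lambda=\mathrm{st}$ means $k\le n-3$;*
2. *$\lambda=(n-2,2)$, $n\ge7$, and $1\le k\le\binom{n-2}2-4$;*
3. *$\lambda=\mathrm{st}$, $k=n-2$, and $\mathsf G$ is not bipartite.*

Given constant weights $\alpha$, let $m_\lambda(k)$ be the mean of the $k$ smallest eigenvalues of $L(\alpha)$ on $V_\lambda$.

**Lemma 6.** *Let $\Lambda$ be independent, and let $\alpha$ be constant weights on $\mathsf E$ of sum one. For each $\lambda\in\Lambda$, let $1\le k_\lambda\le\dim V_\lambda$ be such that $(\lambda,k)$ is free for all $1\le k<k_\lambda$. Then every point of*
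$$\prod_{\lambda\in\Lambda}\big[m_\lambda(1),\,m_\lambda(k_\lambda)\big]$$
*is a limit of rate vectors $(\gamma_\lambda)_{\lambda\in\Lambda}$ of periodic signals.*

### 4.2 The Failure of Aldous' Identity

The following two theorems are proved in Appendix D.

**Theorem 1.** *Let $\mathsf G$ be connected and $n\ge5$.*

*(i) If $\mathsf G$ is a path, then $\gamma_{\rm cons}=\gamma_{\rm sync}$ for every periodic signal.*

*(ii) Otherwise there is $c>0$ such that, for every $\varepsilon>0$, some periodic signal has $\gamma_{\rm sync}\ge c$ and $\gamma_{\rm cons}\le\varepsilon$.*

Let $\mathcal R(\mathsf G)$ be the closure of the set of vectors $(\gamma_\lambda)_{\lambda\in\Lambda_n}$ of periodic signals. Let $\chi_2(\lambda)$ be the character of $V_\lambda$ at a transposition, divided by $\dim V_\lambda$.

**Theorem 2.** *Let $n\ge17$.*

*(i) If $\mathsf G$ is connected and branching, then $\mathcal R(\mathsf G)\supseteq[0,c]^{\Lambda_n}$ for some $c>0$.*

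*(ii) For the complete graph,*
$$\mathcal R(\mathbf K_n)=\prod_{\lambda\in\Lambda_n}\big[0,\ W_0(1-\chi_2(\lambda))\big].$$

### 4.3 Discussions

#### 4.3.1 Reduced States of Several Qubits

Expanding in Pauli strings shows that the $r$-qubit reduced states involve only sectors with $\lambda_1\ge n-r$. If $r+1\le n/2$, the $(r+1)$-qubit reduced states also involve $(n-r-1,r+1)$. Hence, in the setting of Theorem 2(i), all $r$-qubit states can converge at a rate bounded away from zero while the $(r+1)$-qubit states converge arbitrarily slowly. Constant weights never allow this.

#### 4.3.2 An Example

On the four-cycle with $W_0=2$, alternate the two perfect matchings, with unit weights, for time $u$ each. Their Laplacians commute on $\mathbb R^4$, and $\gamma_{\rm sync}=1$. On $V_{(2,2)}$ the two generators are $2(1-\tau)$ and $2(1-\tau')$, where $\tau,\tau'$ are reflections with $\operatorname{Tr}\tau\tau'=-1$. Therefore
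$$\gamma_{(2,2)}=2-\frac1{2u}\operatorname{arcosh}\Big(1+\tfrac12\sinh^22u\Big).$$
This is below $1$ for every $u>0$ and tends to zero as $u\to\infty$. It is a continuous-time form of the separation found in [7].

## 5 Convergence Speed Optimization

By Section 4, a signal that synchronizes quickly need not symmetrize quickly. We now show that the two optimization problems nevertheless have the same value on the graphs described in the introduction.

### 5.1 Graphs with a Triangle

Here the construction is explicit, and it is given in Appendix E.

**Theorem 3.** *If $\mathsf G$ is connected and contains a triangle, then*
$$\gamma^*_{\rm cons}(\mathsf G)=\gamma^*_{\rm sync}(\mathsf G)=\frac{2W_0}{n-1}.$$
*Moreover, for $0<\varepsilon<1$, a single signal of duration at most*
$$\frac1{W_0}\Big(\frac{n-1}2\log\frac1\varepsilon+Cn^5\log n\Big)$$
*brings every initial state within trace distance $\varepsilon$ of its consensus state. Here $C$ is an absolute constant.*

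### 5.2 Branching Graphs

Define
$$\nu(\mathsf G)=\min\Big\{\sum_v\sigma_v^2:\ \sigma\in\mathbb R^n,\ \sigma_j+\sigma_k\ge1\text{ for all }\{j,k\}\in\mathsf E\Big\}\tag{4}$$
and
$$\theta(\mathsf G)=\begin{cases}\dfrac2{n-1}&\text{if $\mathsf G$ is not bipartite},\\[2mm] \dfrac{2-1/\nu(\mathsf G)}{n-2}&\text{if $\mathsf G$ is bipartite}.\end{cases}$$
For bipartite graphs, (4) is a dual form of the problem of minimizing the largest Laplacian eigenvalue, which is studied in [14].

**Theorem 4.** *There is an absolute constant $n_0$ such that every connected branching graph with $n\ge n_0$ satisfies*
$$\gamma^*_{\rm cons}(\mathsf G)=\gamma^*_{\rm sync}(\mathsf G)=W_0\,\theta(\mathsf G).$$

The upper bound involves only the classical system and is elementary. The substance of the theorem is that all sectors can meet this bound under one signal. This rests on the following estimate. The lemma is proved in Appendix F and the theorem in Appendix G.

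**Lemma 7.** *There is $n_0\ge17$ with the following property. Let $\mathsf G$ be connected, triangle-free and not a star, with $n\ge n_0$. Then there are constant weights $\alpha$ of sum one such that:*

*(a) all eigenvalues of $L(\alpha)$ on $V_{\rm st}$ are at most $1/\nu(\mathsf G)$;*

*(b) $m_\lambda(k_\lambda)\ge\theta(\mathsf G)$ for every $\lambda\in\Lambda_n\setminus\{\mathrm{st}\}$, where $k_\lambda=\binom{n-2}2-3$ for $\lambda=(n-2,2)$, and $k_\lambda=\dim V_\lambda^{(3)}$ otherwise.*

### 5.3 Discussions

Suppose $\mathsf G$ has diameter $D$. Using the distance from one end of a diameter as a test vector, we see that constant weights give a rate of at most $12W_0/(D(D+1)(D+2))$. For the path $1,2,\dots,n$ with the extra edge $\{1,3\}$, Theorem 3 therefore improves on the optimum of [2, 4] by a factor of at least $n(n-2)/6$.

For a bipartite graph with a perfect matching, $\nu=n/4$ and $\theta=2/n$. For a star, $\nu=(n-1)/n$ and $\theta=1/(n-1)$.

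**Remark 2.** The rates are asymptotic, and our constructions approach the suprema with long periods. Only Theorem 3 bounds the length of the period. The proof of Lemma 7 does not compute $n_0$.

## 6 Conclusions

We have compared symmetrization and synchronization in a qubit network under periodic switching. For $n\ge5$, paths are the only connected graphs on which the two rates always agree. On large branching graphs the admissible sectors can be tuned independently, and the same freedom makes the two optimal rates equal. We have not decided whether the optimal rates agree on cycles of length at least four, or on the finitely many triangle-free branching graphs with fewer than $n_0$ vertices.

## Appendices

### Appendix A. Proof of Lemma 4

Let $K$ be an invariant set. Take $s\in\mathcal S^\circ$, and perturb it by an element of $\Gamma_\mu$ so that its singular values on $V_\mu$ are distinct. Then $h=s^{\mathsf T}s\in\mathcal S^\circ$ is positive definite in every representation. Let $v_1,\dots,v_d$ be its eigenvectors in $V_\mu$, in order of decreasing eigenvalue, and put $N=\operatorname{span}(v_{k+1},\dots,v_d)$.

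By freeness, the projection of $K$ to $\mathrm{Gr}_k(V_\mu)$ contains a plane that meets $s^{-1}N$ nontrivially. So there is $(F,z)\in\mathcal S^\circ K$ with $F_k\cap N\ne0$. Represent $F$ by the columns of a matrix in the basis $(v_i)$. The $k$-th leading principal minor of this matrix vanishes.

Among the matrices whose $k$-th leading minor vanishes, those with all other leading minors nonzero are dense. Indeed, the former set is a polynomial image of a Euclidean space, and it contains the permutation matrix of $(k\ \,k{+}1)$. After a small perturbation by $\Gamma_\mu$, we may thus assume that only the $k$-th minor vanishes.

For $j\ne k$ we then have $h^mF_j\to\operatorname{span}(v_1,\dots,v_j)$. Since $h^mF_k$ always meets $N$, the flags $h^mF$ converge to the flag $F_*$ of the basis $(v_i)$ with $v_k$ and $v_{k+1}$ interchanged. Also $h^mz$ converges to a fixed point $z_*$ of $h$, as one sees by diagonalizing $h$ on Plücker vectors.

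For $g\in\Gamma_\mu$ near the identity, we have $(gF,z)\in K$ and $ghg^{-1}\in\mathcal S^\circ$. Hence
$$(gF_*,z_*)=\lim_{m\to\infty}(ghg^{-1})^m(gF,z)\in K.$$
Thus $K$ contains $O\times\{z_*\}$ for a neighborhood $O$ of $F_*$. The $k$-circle through $F_*$ is preserved by $h$, and $F_*$ is its repelling fixed point. The sets $h^mO$ cover this circle except possibly for one point. Since $K$ is closed, the lemma follows. $\square$

### Appendix B. Proof of Lemma 5

We repeatedly use the following fact. If $K$ is an invariant set of planes, $E\in K$, and $R\in\overline{\mathcal S}$ is injective on $E$, then $RE\in K$.

*Claim.* Let $\lambda$ have linear type. Suppose $R_0,R_1\in\overline{\mathcal S}$ satisfy $\bigwedge^kR_1=-c\bigwedge^kR_0\ne0$ on $V_\lambda$, with $c>0$. Then $(\lambda,k)$ is free.

Suppose that an invariant set $K$ has a common complement. This complement defines a linear form $\varphi$ on $\bigwedge^kV_\lambda$ that vanishes on no Plücker vector of a plane in $K$. Since $K$ has interior points, it contains a plane on which $R_0$ is injective. Let $\omega$ be its Plücker vector. Then $\varphi(R_0\omega)$ and $\varphi(R_1\omega)$ are nonzero and have opposite signs. As $\mathcal S$ is connected, $\varphi(s\omega)=0$ for some $s\in\mathcal S$. This contradiction proves the claim.

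Applying the claim to (3), with $U=\mathsf V$ and $R_0=P_{\mathsf V\setminus v}$, proves the first assertion of the lemma.

From now on $\mathsf G$ is branching. Number the vertices so that $1$ is adjacent to $2,3,4$ and each set $\{1,\dots,m\}$ induces a connected subgraph. For $m\ge4$, Lemma 3 gives
$$R_m:=P_m-(m-1)^{-3}(P_{m-1}-P_m)\in\overline{\mathcal S}.$$

**The standard sector.** On $V_{\rm st}$, the projection $P_{m-1}$ has rank $k=n-m+1$, and $P_{m-1}-P_m$ has rank one. So $\bigwedge^kR_m=-(m-1)^{-3}\bigwedge^kP_{m-1}$. Taking $m=4,\dots,n$ proves case 1 for $\mathrm{st}$.

For case 3, take a cycle of odd length $\ell$. Let $r_1,\dots,r_\ell$ be the normalized incidence vectors of its edges, oriented around the cycle. The projection $Q_i$ of $V_{\rm st}$ onto $r_i^\perp$ is the action of an element of $\overline{\mathcal S}$. Under the identification $\bigwedge^{n-2}V_{\rm st}\cong V_{\rm st}$, we have $\bigwedge^{n-2}Q_i=r_ir_i^{\mathsf T}$. Consecutive $r_i$ have inner product $-1/2$. Hence
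$$\textstyle\bigwedge^{n-2}(Q_1Q_\ell\cdots Q_2Q_1)=(-1/2)^\ell\bigwedge^{n-2}Q_1,$$
and the claim applies.

**Non-hook sectors.** We prove case 1 by induction on $n$. Let $\lambda$ be an admissible non-hook and put $\ell=\lambda_1$, so that $5\le\ell\le n-2$. On $V_\lambda$ we have $P_{\ell+1}=0$, and so $R_{\ell+1}=-\ell^{-3}P_\ell\ne0$. This settles $k=1$.

Let $2\le k\le\dim V_\lambda^{(3)}$, and let $K\subseteq\mathrm{Gr}_k(V_\lambda)$ be invariant. Deleting vertex $n$ leaves a connected branching graph $\mathsf G_-$. We mark its semigroup and groups by the subscript $-$.

All constituents of $\lambda$ have at most four rows, and at most one is a hook. So for each admissible constituent $\mu$, the group $\Gamma_{-,\mu}$ acts trivially on the sum $V_\mu^\perp$ of the other constituents.

Choose $s\in\mathcal S_-^\circ$ close to $P_\ell$, and put $\Theta=P_3s^{\mathsf T}sP_3\in\overline{\mathcal S}$. This operator is close to $P_\ell$, preserves each constituent, and is positive definite on $V_\lambda^{(3)}$.

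For admissible $\mu$, the subspace $V_\mu^{(3)}$ is proper in $V_\mu$. We may therefore multiply $s$ on the right by an element of $\Gamma_{-,\mu}$ near the identity that acts on $V_\mu^{(3)}$ as any scalar near $1$. In this way we arrange that the spectrum of $\Theta$ on each admissible $V_\mu^{(3)}$ is disjoint from its spectrum on $V_\mu^\perp$.

Since $K$ has interior points, we can apply powers of $\Theta$ to a generic plane of $K$. The limit is a plane $E\in K$ spanned by eigenvectors for the $k$ largest eigenvalues of $\Theta$. It lies in $V_\lambda^{(3)}$, and for each admissible constituent it splits as
$$E=E_\mu\oplus E',\qquad E_\mu\subseteq V_\mu^{(3)},\quad E'\subseteq V_\mu^\perp.$$

The eigenvalues of $\Theta$ near $1$ belong to the constituents with $\mu_1=\ell$. At least one of these is admissible, namely the one obtained by shortening the last row of $\lambda$. The only possible inadmissible one is a hook $(\ell,1^b)$, which contributes $\dim V_{(\ell,1^b)}^{(\ell)}=1$ such eigenvalue. Since $k\ge2$, some admissible $\mu$ has $E_\mu\ne0$.

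Put $r=\dim E_\mu$. The pair $(\mu,r)$ is free on $\mathsf G_-$, by induction or by the standard case. Apply Lemma 4 on $\mathsf G_-$ to the invariant set
$$\{(F,E'')\in\mathrm{Fl}(V_\mu)\times\mathrm{Gr}_{k-r}(V_\mu^\perp):\ F_r\oplus E''\in K\}.$$
It follows that $K$ contains all $k$-planes between some $(k-1)$-plane and some $(k+1)$-plane. Every subspace of codimension $k$ contains a nonzero vector of the latter, and so meets one of these $k$-planes. Thus $K$ has no common complement, which proves case 1.

**The sector $(n-2,2)$.** We prove case 2 by induction on $n$. Here $\dim V_\lambda^{(3)}=\binom{n-3}2$, so for $n=7$ case 2 coincides with case 1.

Let $n\ge8$ and $\binom{n-3}2<k\le\binom{n-2}2-4$. Both constituents, $(n-2,1)$ and $(n-3,2)$, are admissible. Repeat the preceding construction with $s$ close to $P_3$ and $\Theta=s^{\mathsf T}s$, perturbing the singular values so that the two spectra are disjoint. The plane $E$ contains all eigenvectors with eigenvalue near $1$, so both of its summands are nonzero.

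Either the standard summand has dimension at most $n-4$, or the other summand has dimension at most
$$\binom{n-2}2-4-(n-3)=\binom{n-3}2-4.$$
In either case one summand gives a free pair on $\mathsf G_-$. We conclude with Lemma 4 as before. $\square$

### Appendix C. Proof of Lemma 6

**Steering flags.** By independence, $\Gamma$ acts transitively on $X=\prod_{\lambda\in\Lambda}\mathrm{Fl}(V_\lambda)$. As in Appendix A, choose a positive definite $h\in\mathcal S^\circ$ with simple spectrum on each $V_\lambda$. Its attracting point $x_+\in X$ has a dense basin. Every invariant set has interior points, and therefore contains $x_+$. Hence $\mathcal C=\overline{\mathcal Sx_+}$ is contained in every invariant set.

Suppose $(\lambda,k)$ is free. Consider the points of $\mathcal C$ whose whole $k$-circle in the coordinate $\lambda$ lies in $\mathcal C$. They form a compact set preserved by $\mathcal S$, which is nonempty by Lemma 4. So this set is $\mathcal C$. Consequently $\mathcal C$, and also the open set $\mathcal S^\circ\mathcal C$, is stable under arbitrary changes of the flags in dimensions below $k_\lambda$.

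Fix $y\in\mathcal S^\circ\mathcal C$. The open set $(\mathcal S^\circ)^{-1}y$ meets $\mathcal C$, and so it meets $\mathcal Sx$ for every $x\in X$. Thus $sx=y$ for some $s\in\mathcal S^\circ$. Elements near $s$ carry all points near $x$ to $y$. Since $X$ is compact, every $x$ can be carried to $y$ by an element of a fixed compact subset of some $\mathcal S_T$.

**The target flags.** Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $L=L(\alpha)$ on $V_\lambda$, with eigenvalues $\xi_1\le\dots\le\xi_d$. Take a generic point of $\mathcal S^\circ\mathcal C$ and modify it in dimensions below $k_\lambda$. We obtain a point whose flag in each $V_\lambda$ has a basis
$$b_j\in v_j+\operatorname{span}\{v_l:\ l>\max(j,k_\lambda)\}.$$
Reordering each basis by a permutation $\pi$ of $\{1,\dots,k_\lambda\}$ again gives a point of $\mathcal S^\circ\mathcal C$. We extend $\pi$ by the identity. For all $r$ and $u\geq0$,
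$$\big\|e^{-uL}b_{\pi(1)}\wedge\dots\wedge e^{-uL}b_{\pi(r)}\big\|\asymp e^{-u(\xi_{\pi(1)}+\dots+\xi_{\pi(r)})},\tag{5}$$
where $\asymp$ denotes equality up to factors bounded above and below independently of $u$. The upper bound is Hadamard's inequality. The lower bound comes from the coefficient of $v_{\pi(1)}\wedge\dots\wedge v_{\pi(r)}$.

**The signal.** Choose rational numbers $p_\lambda\in[0,1]$, and a positive integer $M$ such that each $p_\lambda M$ is a multiple of $k_\lambda$. For each $\lambda$, choose permutations $\pi_0,\dots,\pi_{M-1}$ as follows. The first $p_\lambda M$ of them run equally often through the cyclic shifts of $\{1,\dots,k_\lambda\}$, and the rest are the identity. Let $y_0,\dots,y_{M-1}$ be the resulting points of $X$, and put $y_M=y_0$.

Choose $s_i$, in a compact set and with duration bounded independently of $u$, such that $s_ie^{-uL}y_i=y_{i+1}$. The propagator
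$$s_{M-1}e^{-uL}\cdots s_0e^{-uL}$$
has duration $Mu+O(1)$. It fixes $y_0$, so it is triangular on each $V_\lambda$. By (5), applied for $r$ and $r-1$, its $r$-th diagonal entry has modulus $\asymp\exp(-u\sum_i\xi_{\pi_i(r)})$. The sum is smallest for $r=1$. Repeating this signal periodically, we obtain
$$\lim_{u\to\infty}\gamma_\lambda=(1-p_\lambda)m_\lambda(1)+p_\lambda m_\lambda(k_\lambda).$$
These vectors are dense in the stated box. $\square$

### Appendix D. Proofs of Theorems 1 and 2

**Theorem 1(i).** We use the monotone coupling of Wilson [13], which does not require constant rates. The coefficients of $\Phi(t)$ give the law of a deck of $n$ cards in which edge $e$ is swapped at rate $\alpha_e(t)$. Equivalently, at rate $2\alpha_e(t)$ the two cards on $e$ are sorted increasingly or decreasingly, according to a fair coin. Use the same clocks and coins for all initial decks.

Let $H_{i,r}$ count the cards of value at most $r$ in the first $i$ positions. An update of $\{i,i+1\}$ sets $H_{i,r}$ to the largest or smallest value allowed by $H_{i-1,r}$ and $H_{i+1,r}$. It therefore preserves the pointwise order of the arrays $H$. So all decks have coalesced once the initially increasing and decreasing decks have.

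For these two decks, the expected difference of $H_{i,r}$ is a partial sum of $\Phi(t)x$, for a zero-sum vector $x$ with $\|x\|\le\sqrt n$. It is thus at most $n\|\Phi(t)\|_{V_{\rm st}}$. Summing over $i$ and $r$, the probability of non-coalescence is at most $n^3\|\Phi(t)\|_{V_{\rm st}}$. Hence
$$\|\Phi(t)-P_n\|\le2n^3\|\Phi(t)\|_{V_{\rm st}}$$
in every orthogonal representation, and $\gamma_{\rm cons}\ge\gamma_{\rm sync}$.

**Theorem 1(ii).** Apply Lemma 6 to the independent set $\{\mathrm{st},(n-2,2)\}$, with $k_{(n-2,2)}=1$.

If $\mathsf G$ is branching, put weight $1/2$ on each of two adjacent edges and take $k_{\rm st}=n-2$. If $\mathsf G$ is a cycle, put positive weights exactly on the edges inside two complementary arcs of $2$ and $n-2$ vertices, and take $k_{\rm st}=2$.

Lemma 5 gives the required free pairs. In both cases the kernel of $L(\alpha)$ on $V_{\rm st}$ has dimension $k_{\rm st}-1$, so $m_{\rm st}(k_{\rm st})>0$. Its kernel on $V_{(n-2,2)}$ is nonzero, so $m_{(n-2,2)}(1)=0$. The assertion follows.

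**Theorem 2(i).** Put weight $1/2$ on each of two adjacent edges. The kernel of $L(\alpha)$ on $V_\lambda$ has dimension $\dim V_\lambda^{(3)}>0$. Take $k_\lambda=\dim V_\lambda^{(3)}+1$. Then $m_\lambda(1)=0<m_\lambda(k_\lambda)$, and Lemmas 5 and 6 apply.

**Theorem 2(ii).** The determinant of $\Phi(T)$ on $V_\lambda$ is at least $\exp(-T(1-\chi_2(\lambda))\dim V_\lambda)$. Hence, on every graph,
$$0\le\gamma_\lambda\le1-\chi_2(\lambda),\qquad\text{and in particular}\qquad\gamma_{\rm sync}\le\frac2{n-1}.\tag{6}$$

On $\mathbf K_n$, the sum of all $q_f$ is scalar on $V_\lambda$. So for $t\geq0$, the operator $e^{tq_e}$ is a scalar multiple of $\exp(-t\sum_{f\ne e}q_f)\in\mathcal S$. Thus $\mathcal S$ acts on each Grassmannian of $V_\lambda$ as the transitive group $\Gamma$, and all pairs $(\lambda,k)$ with $\lambda\in\Lambda_n$ are free. Apply Lemma 6 with all weight on one edge and $k_\lambda=\dim V_\lambda$. $\square$

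### Appendix E. Proof of Theorem 3

*Claim.* In the setting of Lemma 3, let $x\in\mathbb R^U$ have zero sum. Then some signal supported in $U$, of duration $O(m^3\log m)$, takes $x$ to a vector whose $v$-th coordinate is exactly zero.

Assume $x\ne0$ and fix a spanning tree of $U$. Each coordinate of $x$ is a signed sum of fewer than $m$ sums of $x$ over sides of tree edges. So some edge splits the tree into two parts whose sums have modulus at least $\|x\|_\infty/m$.

Averaging on these two parts gives a vector $x'$ with $|x'_v|\ge\|x\|_\infty/m^2$. The four averagings in (3) then give a $v$-th coordinate of the opposite sign, with modulus at least $\|x\|_\infty/m^5$.

Replace each of the five averagings by the flow with weight $1/m$ on the edges of a corresponding spanning forest. The nonzero eigenvalues of its Laplacian are at least $m^{-3}$. So time $O(m^3\log m)$ gives an operator error of at most $m^{-6}/10$ on $\mathbb R^U$. The total error is below $\|x\|_\infty/m^5$, and the $v$-th coordinate still changes sign. Stopping when it vanishes proves the claim.

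We now symmetrize one vertex at a time, as in inductive constructions of perfect shuffles [8]. Number the vertices so that $\{1,2,3\}$ is a triangle and each set $\{1,\dots,m\}$ induces a connected subgraph.

Fix $m\ge2$. The element $P_{m-1}-P_m$ vanishes on every irreducible representation of $\mathfrak S_m$ except the standard one. There it projects onto the vector $x=(-1,\dots,-1,m-1)$.

Apply the claim with $U=\{1,\dots,v\}$ for $v=m,m-1,\dots,3$ in turn. This takes $x$ to a multiple of $(1,-1,0,\dots,0)$. Then put unit weight on $\{1,2\}$ for time $u$. In every orthogonal representation, the resulting propagator $\Psi_m\in\mathbb R\mathfrak S_m$ satisfies
$$\|\Psi_mP_{m-1}-P_m\|=\|\Psi_m(P_{m-1}-P_m)\|\le e^{-2u}.$$
Since $P_1=1$ and all $\Psi_m$ are contractions,
$$\|\Psi_n\cdots\Psi_2-P_n\|\le(n-1)e^{-2u}.$$

The duration is $(n-1)u+O(n^5\log n)$. Repeating periodically and letting $u\to\infty$ gives $\gamma^*_{\rm cons}\ge2/(n-1)$, which matches (6).

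Finally, the trace norm is at most $2^{n/2}$ times the Hilbert–Schmidt norm, and states have Hilbert–Schmidt norm at most one. Taking $2u=\log\big((n-1)2^{n/2}/\varepsilon\big)$ proves the last assertion. $\square$

### Appendix F. Proof of Lemma 7

**The weights.** Let $\sigma$ minimize (4). The Karush–Kuhn–Tucker conditions give numbers $\beta_e\ge0$ with $\sigma_v=\sum_{e\ni v}\beta_e$, supported on the edges with $\sigma_j+\sigma_k=1$. Hence
$$0\le\sigma_v\le1,\qquad\beta_e\le\tfrac12,\qquad\sum_e\beta_e=\sum_v\sigma_v^2=\nu\geq\tfrac12.$$
Put $\eta=1/\nu$ and $\alpha=\eta\beta$. By the Cauchy–Schwarz inequality,
$$\sum\beta_{jk}(x_j-x_k)^2\le\sum_{\beta_{jk}>0}\beta_{jk}\Big(\frac{x_j^2}{\sigma_j}+\frac{x_k^2}{\sigma_k}\Big)\le\|x\|^2.$$
This proves (a).

Let $A=\sum_e\alpha_e^2$, and let $B$ be the sum of $\alpha_e\alpha_f$ over ordered pairs of distinct adjacent edges. Then
$$2A+B=\eta^2\sum_v\sigma_v^2=\eta.\tag{7}$$

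Some vertex has $\sigma_v\le\delta:=\sqrt{\nu/n}$. A neighbor $w$ of it has $\sigma_w\ge1-\delta$, so every edge at $w$ has $\beta_e\le\delta$. Therefore $\sum\beta_e^2\le\delta+(\nu-1+\delta)/2$, which gives
$$A\le\tfrac12\eta(1-\eta)+O(n^{-1/2}).\tag{8}$$

Since $\mathsf G$ is not a star, some edge avoids $w$, and so $\nu\ge(1-\delta)^2+\frac12$. If $\mathsf G$ is not bipartite, it has a cycle of length at least five. Then two disjoint edges avoid $w$, and $\nu\ge(1-\delta)^2+1$. As $\delta\le\sqrt{2/n}$ whenever $\nu\le2$, we obtain
$$\eta\le\tfrac23+o(1),\qquad\text{and}\qquad\eta\le\tfrac12+o(1)\ \text{ if $\mathsf G$ is not bipartite}.\tag{9}$$

Suppose that (b) fails along a sequence of pairs $(\mathsf G,\lambda)$ with $n\to\infty$. Put $j=n-\lambda_1\ge2$. Passing to a subsequence, we assume that $\eta$ and $j/n$ converge, that the graphs are all bipartite or all non-bipartite, and that either $j=2$ throughout or $j\ge3$ throughout.

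**Characters.** Let $\operatorname{tr}$ be the trace on $V_\lambda$ divided by the dimension. Let $\chi_2$ and $\chi_3$ be its values at a transposition and at a three-cycle. The content $\operatorname{ct}$ of a box is its column index minus its row index. Summing the Jucys–Murphy elements and their squares [17] gives the classical formulas
$$\binom n2\chi_2=\sum_{\square\in\lambda}\operatorname{ct}(\square),\qquad2\binom n3\chi_3=\sum_{\square\in\lambda}\operatorname{ct}(\square)^2-\binom n2.$$

Put $a=\operatorname{tr}q_e=1-\chi_2$, so that $\operatorname{tr}q_e^2=2a$. For distinct adjacent $e,f$ put $b=\operatorname{tr}q_eq_f=1-2\chi_2+\chi_3$. For disjoint $e,f$ put $c=\operatorname{tr}q_eq_f$. We claim that
$$a\le\tfrac34+o(1),\qquad b\le(1+o(1))\frac{a+a^2}2,\qquad c\le(1+o(1))a^2.\tag{10}$$

The sum of $q_f$ over all pairs is the scalar $\binom n2a$, and each $\operatorname{tr}q_eq_f$ is nonnegative. Hence $\binom{n-2}2c\le\binom n2a^2$, which is the bound on $c$.

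Suppose $j/n\to0$. The diagram $\lambda$ arises from $(n)$ by replacing the contents $n-j,\dots,n-1$ with contents of modulus at most $j$. Thus $a\sim2j/n$ and $1-\chi_3\sim3j/n$, and so $b\sim a/2$.

Suppose instead that $j/n$ has a positive limit. Then $\chi_r=\sum_{i\le4}(\lambda_i/n)^r+O(1/n)$ for $r=2,3$. So $a$ is bounded away from zero, $a\le\frac34+o(1)$, and
$$\chi_3\le\chi_2^{3/2}+o(1)\le\tfrac12(\chi_2+\chi_2^2)+o(1).$$
This gives the bound on $b$, and proves (10) in both cases.

**The second moment.** Write $L=L(\alpha)$. By (7), (8) and (10),
$$\begin{aligned}\operatorname{tr}L^2&=2aA+bB+c(1-A-B)\\&\le(1+o(1))\,a\Big(a+\tfrac12(1-a)\eta+A\Big)\le a\,(\phi+o(1)),\end{aligned}$$
where $\phi=a+\frac12\eta(2-a-\eta)$.

Let $\Pi$ project onto eigenvectors of $L$ for its $k_\lambda$ smallest eigenvalues, and put $p=\operatorname{tr}(1-\Pi)$. By the Cauchy–Schwarz inequality,
$$m_\lambda(k_\lambda)\ge\operatorname{tr}L\Pi\ge a-\sqrt{p\operatorname{tr}L^2}\ge a\Big(1-\sqrt{(\phi+o(1))\,p/a}\Big).\tag{11}$$

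If $j\ge3$, then $p=1-\operatorname{tr}P_3=1-(1+3\chi_2+2\chi_3)/6$. The antisymmetrizer of three points has trace $(1-3\chi_2+2\chi_3)/6\ge0$, and so $p\le a$.

If $j=2$, then $\dim V_\lambda=n(n-3)/2=k_\lambda+n$. In this case $p=2/(n-3)\sim a/2$.

**Conclusion.** There are three cases.

- If $j/n$ has a positive limit, then $\phi\le\frac34+\frac12\eta(\frac54-\eta)+o(1)\le\frac{121}{128}+o(1)$. By (11), $m_\lambda(k_\lambda)$ is bounded away from zero, whereas $\theta\to0$.
- If $j=2$, then $\phi\le\frac49+o(1)$ by (9). Hence $\liminf n\,m_\lambda(k_\lambda)\ge4(1-\sqrt{2/9})>2\ge\lim n\theta$.
- If $j\ge3$ and $j/n\to0$, let $\eta_0=\lim\eta$. Then
$$\liminf n\,m_\lambda(k_\lambda)\ge6\Big(1-\sqrt{\eta_0(2-\eta_0)/2}\Big).$$
For $\eta_0\le\frac12$, the right side is at least $6(1-\sqrt{3/8})>2\geq\lim n\theta$. For $\frac12<\eta_0\le\frac23$, it is at least $2$. The graphs are then bipartite by (9), so $\lim n\theta=2-\eta_0<2$.

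Each case contradicts the failure of (b). $\square$

### Appendix G. Proof of Theorem 4

**Upper bound.** For non-bipartite graphs, $\gamma_{\rm sync}\le\theta$ is (6).

Let $\mathsf G$ be bipartite. Consider a signal of period $T$, and put $w=\int_0^T\sum_e\alpha_e\,dt\le T$. We may assume $w>0$. On $\mathbb R^n$, the inverse transpose of $\Phi(t)$ propagates the equation $\dot z=L(\alpha(t))z$.

Write $z_v=\pm p_v$, with the sign given by the side of the bipartition, and start from $p_v=1$. Then $\dot p_j=\sum_k\alpha_{jk}(p_j+p_k)$, so $p$ stays positive. With $\sigma$ minimizing (4),
$$\frac d{dt}\sum_v\sigma_v^2\log p_v=\sum_{\{j,k\}\in\mathsf E}\alpha_{jk}(p_j+p_k)\Big(\frac{\sigma_j^2}{p_j}+\frac{\sigma_k^2}{p_k}\Big)\ge\sum_{\{j,k\}\in\mathsf E}\alpha_{jk}(\sigma_j+\sigma_k)^2\ge\sum_e\alpha_e.$$

Hence $\max_vp_v(mT)\ge e^{mw/\nu}$ for all $m$. So $\Phi(T)$ has an eigenvalue of modulus at most $e^{-w/\nu}<1$, which must belong to $V_{\rm st}$. Its determinant on $V_{\rm st}$ is $e^{-2w}$. One of the other $n-2$ eigenvalues therefore has modulus at least $e^{-w\theta}$. Thus $\gamma_{\rm sync}\le\theta$.

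**Lower bound.** Graphs with a triangle are covered by Theorem 3. For a star, equal constant weights give $\gamma_{\rm cons}=1/(n-1)=\theta$ by Lemma 1.

Otherwise, take $\alpha$ and $k_\lambda$ from Lemma 7. Put $k_{\rm st}=n-2$ if $\mathsf G$ is bipartite, and $k_{\rm st}=n-1$ if it is not. The eigenvalues of $L(\alpha)$ on $V_{\rm st}$ sum to $2$, so Lemma 7(a) gives $m_{\rm st}(k_{\rm st})\ge\theta$.

By Lemma 5, $(\lambda,k)$ is free for every $\lambda\in\Lambda_n$ and every $1\le k<k_\lambda$. For each $\varepsilon>0$, Lemma 6 then provides a periodic signal with $\gamma_\lambda\ge\theta-\varepsilon$ for all $\lambda\in\Lambda_n$. By (2),
$$\theta\le\gamma^*_{\rm cons}\le\gamma^*_{\rm sync}\le\theta.\qquad\square$$
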